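# Dueling Bandits Beyond Condorcet: Best-of-Both-Worlds Regret for Mixed Winners

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed dueling bandits in which the learner does not know whether preferences are stochastic or adversarial. Saha and Gaillard (2022) combined $O(\sqrt{KT})$ adversarial pseudo-regret with logarithmic pseudo-regret under a Condorcet winner. Without such a winner, the best known instance-dependent bound (Ito et al., 2025) still grows as $\sqrt T$.

*We remove this $\sqrt T$ term.* Our algorithm keeps the adversarial, Condorcet and corruption guarantees of Saha and Gaillard up to universal constants. It also has pseudo-regret $O(\sum_{j:\Delta_j>0}\log T/\Delta_j)+o(\log T)$ whenever the von Neumann winner is unique, which holds for almost every preference matrix. Uniqueness cannot be dropped: on one fixed three-arm matrix, every algorithm with worst-case regret $o(\sqrt{T\log T})$ suffers $T^{1/2-o(1)}$. This threshold is sharp, since exceeding $\sqrt{T\log T}$ by any diverging factor permits logarithmic regret on *every* preference matrix.

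## 1 Introduction

Pairwise comparisons are a convenient way to collect feedback on rankers, recommendations or game-playing agents. Aggregated preferences can be cyclic, however, so that each item loses to some other item. The natural target is then a *von Neumann winner*: a distribution over items that no single item beats on average (Dudík et al., 2015).

**Dueling Bandits Problem.** In each round the learner picks two of $K$ arms and sees which one wins a noisy comparison. Its regret is the cumulative advantage of the best fixed arm over the arms it picked.

**Related Works.** Logarithmic regret is classical when one arm, the Condorcet winner, beats all others (Yue et al., 2012; Komiyama et al., 2015). Saha and Gaillard (2022) showed that self-play of Tsallis-INF (Zimmert and Seldin, 2021) achieves $O(\sum_j\log T/\Delta_j)$ in that case and $O(\sqrt{KT})$ against an adversary. Akash et al. (2026) extended this to multi-way duels.

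For a unique von Neumann winner supported on $s$ arms, Balsubramani et al. (2016) obtained $\tilde O(\sqrt{sT})$ plus an instance-dependent constant. The closest result to ours is by Ito et al. (2025). Their analysis of Tsallis-INF in zero-sum games gives, for large $T$, pseudo-regret

$$O\Big(\sqrt{(s-1)T}+\sum_{j:\Delta_j>0}\frac{\log T}{\Delta_j}\Big).\tag{1}$$

Other recent work uses different criteria. Maiti et al. (2023) and Zhang (2026) obtain polylogarithmic *Nash regret*, which compares one player's payoff with the value of the game. It does not control dueling regret, because any arm dueled against itself attains the value. Abe et al. (2026) study the sum of per-round duality gaps, a stronger criterion. They show that Thompson sampling incurs $\Theta(\sqrt T)$ at a unique mixed equilibrium.

**Unresolved Question #1.** The bound (1) is of order $\sqrt T$ even for rock-paper-scissors.

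> *Can an algorithm with optimal adversarial regret have logarithmic regret when the winner is mixed?*

**Unresolved Question #2.** Some matrices have several von Neumann winners.

> *What worst-case price must be paid for logarithmic regret on every matrix?*

**Our Contributions.**

1. **Best of both worlds for mixed winners.** Theorem 2 contains the main theorem of Saha and Gaillard up to universal constants, and removes the $\sqrt T$ term of (1) for unique winners.
2. **Optimal gap dependence.** The coefficient of $\log T$ is optimal up to a constant as a function of the gaps (Proposition 3).
3. **The price of non-uniqueness.** The threshold in Question #2 is $\sqrt{T\log T}$ (Theorems 4 and 5).

## 2 Problem Formulation

**Notations.** Let $K\ge2$, let $\Sigma_K$ be the probability simplex, and let $e_k$ be the basis vectors. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1,|\cdot|_\infty$ for the other usual vector norms, and $\|\cdot\|$ for the operator norm. The symbol $\lesssim$ hides universal constants only.

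**Setup.** At round $t$ the environment chooses a preference matrix $P_t$, possibly depending on the past. Put $A_t=P_t-\frac12$, a skew-symmetric matrix with entries in $[-\frac12,\frac12]$. The learner picks $(I_t,J_t)$ and observes $Y_t=o_t-\frac12$, where $o_t\sim\mathrm{Ber}(P_t(I_t,J_t))$. Let $p_t$ be the average of the conditional laws of $I_t$ and $J_t$.

**Objective.** As in Saha and Gaillard (2022) and Ito et al. (2025), we bound the pseudo-regret

$$\overline R_T=\max_k\mathbb E\sum_{t\le T}\frac{A_t(k,I_t)+A_t(k,J_t)}2=\max_k\mathbb E\sum_{t\le T}(A_tp_t)_k .$$

In the stochastic setting $A_t=A$, and the von Neumann winners form the set $X^*=\{x\in\Sigma_K:Ax\le0\}$. Since $x^\top Ax=0$, every winner satisfies $x_k(Ax)_k=0$ for all $k$. We use two classical facts.

- (Tucker, 1956.) The margin $\sigma=\max_{x\in X^*}\min_k(x-Ax)_k$ is positive.
- (Hoffman, 1952.) There is a finite $H$ with $\min_{x\in X^*}|y-x|_1\le H\max_k(Ay)_k$ for all $y\in\Sigma_K$.

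Set $\chi=\max\{K,1/\sigma,H\}$. If $X^*=\{x^*\}$, the gaps are $\Delta_j=-(Ax^*)_j$, and they are positive exactly off the support of $x^*$. A Condorcet winner is the case $x^*=e_k$, where these are the usual gaps. For any gap vector, put

$$\omega=\sum_{j:\Delta_j>0}1/\Delta_j .$$

## 3 Warm-Up: Tsallis-INF at a Stopping Time

Our fallback is Tsallis-INF with one distribution shared by both arms, a variant suggested by Saha and Gaillard. In its $s$-th round it draws $I_s,J_s$ independently from

$$p_s=\arg\min_{p\in\Sigma_K}\Big\{\sum_{s'<s}\langle\hat\ell_{s'},p\rangle-4\sqrt s\sum_k\sqrt{p_k}\Big\},\qquad \hat\ell_s=\frac{\frac12-Y_s}{p_{s,I_s}}\,e_{I_s}.$$

Let $h(p)=\sum_k\sqrt{p_k}-\max_k\sqrt{p_k}$. We call $\sum_{s\le t}h(p_s)/\sqrt s$ the *credit* of the run after $t$ rounds.

**Lemma 1.** *For every environment, arm $k$ and bounded stopping time $\tau$,*
$$\mathbb E\sum_{s\le\tau}(A_sp_s)_k\le6\,\mathbb E\sum_{s\le\tau}h(p_s)/\sqrt s .$$

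This is the analysis of Zimmert and Seldin, and Appendix A gives a proof that covers stopping times. Near a mixed winner $h$ is bounded away from zero, so the lemma alone cannot beat $\sqrt T$.

## 4 Reduction from Regret to Feedback Control

Suppose $I,J$ are drawn independently from a fully supported $p$, and define

$$\hat g=\frac Y2\Big(\frac{e_I}{p_I}-\frac{e_J}{p_J}\Big).$$

Conditionally on the past, for every $a\in\mathbb R^K$,

$$\mathbb E\hat g=A_tp,\qquad\langle p,\hat g\rangle=0,\qquad|\hat g_k|\le\frac1{4p_k},\qquad\mathbb E\langle a,\hat g\rangle^2\le\frac18\sum_k\frac{a_k^2}{p_k}.\tag{2}$$

The first identity uses skew-symmetry. The last bound holds because $a_I/p_I$ and $a_J/p_J$ are i.i.d.

**Main Ideas.** By (2), the expected regret vector is the mean of the observable process $z_t=\sum_{s\le t}\hat g_s$. We use this in two ways.

First, we stop when a coordinate of $z_t$ exceeds roughly $\sqrt t$. Optional stopping then bounds the adversarial regret with no logarithmic loss.

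Second, near a mixed winner a small change of $p$ gives $z_t$ a drift of our choosing. Linear feedback can therefore hold the coordinates of $z_t$ on the support close to $\langle x^*,z_t\rangle$. The mean of this quantity is the cost of playing arms outside the support. Its noise is small because $\langle x^*,\hat g\rangle=\langle x^*-p,\hat g\rangle$, so in a stochastic environment we rarely have to stop.

Switching to a robust algorithm after a failed test goes back to Bubeck and Slivkins (2012) and Auer and Chiang (2016). Steering a regret vector is in the spirit of Blackwell (1956), and our update is a constant-step stochastic Newton iteration. Local corrections around an estimated equilibrium are used for Nash regret by Maiti et al. (2023) and Zhang (2026). Zhang also chooses a reference point with positive masses and slacks, as we do below.

## 5 Best-of-Both Dueling with Mixed Winners

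Fix a sufficiently large universal integer $c_0$. The algorithm runs in phases $m=1,2,\dots$ and discards its data between phases. Phase $m$ uses

$$b=b_m=K^{2^m},\qquad L=\log b,\qquad\Lambda=b^{1/100}.$$

A *scale* is an integer $\lambda\in[c_0K,\Lambda]$. It determines

$$\rho=\lambda^{-6}L^{-1/4},\qquad N=\lceil\lambda^{15}L\rceil,\qquad\kappa=\lambda^{-10}L^{-1}.$$

**Plans.** Given a scale and a skew-symmetric estimate $\hat A$, a *plan* $(S,x,d,B)$ is built as follows.

- Let $\bar x$ maximize $\min_k(y-\hat Ay)_k$ over $\{y\in\Sigma_K:\hat Ay\le\rho\mathbf 1\}$.
- Let $S=\{k:\bar x_k\ge1/\lambda\}$, and let $x$ be $\bar x$ restricted to $S$ and renormalized. Put $d_j=-(\hat Ax)_j$ for $j\notin S$.
- Let $\Pi$ be the orthogonal projection onto $U=\{u:\operatorname{supp}u\subseteq S,\ \sum_ku_k=0\}$, and put $\hat M=\Pi\hat A\Pi$.
- Let $V\subseteq U$ be spanned by the singular vectors of $\hat M$ with singular value at least $1/\lambda$. By skew-symmetry, $\hat MV=V$. Let $B$ be the inverse of $\hat M$ on $V$ and zero on $V^\perp$. Then $\|B\|\le\lambda$ and $B\Pi=B$.

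The plan is *valid* if

$$|S|\ge2,\qquad d_j\ge1/\lambda\ \ (j\notin S),\qquad|(\hat Ax)_i|\le\lambda\rho\ \ (i\in S),\qquad V=U.$$

For $u\in U$ and $q\ge0$ supported off $S$, write $p(u,q)=(1-|q|_1)x+u+q$. To *play* $p$ means to draw both arms independently from $p$.

**Algorithm 1: Steer-DB, phase $m$.**

1. **Explore.** For $\lambda=c_0K,\dots,\lfloor\Lambda\rfloor$, run the following trial until a plan is accepted.
   - *Pilot.* Duel each pair of distinct arms $\lceil\lambda^{13}L^{3/4}\rceil$ times. Build a plan from the empirical matrix $\hat A$. If it is not valid, end the trial.
   - *Test.* Set $q_j=300L/(Nd_j^2)$ for $j\notin S$, and play $p=p(-B\hat Aq,q)$ for $N$ rounds. Let $\tilde A_{kl}$ be the average of $Y\mathbf 1\{(I,J)=(k,l)\}/(p_kp_l)$. Accept if $|\tilde A_{kl}-\hat A_{kl}|\le\lambda^{-5}$ on $S\times S$ and $|(\tilde Ax)_j+d_j|\le d_j/4$ for all $j\notin S$.
2. **Steer.** If a plan was accepted, set $z_0=0$ and write $D_{t,j}=\sqrt b-z_{t,j}$. For $t=1,\dots,\lambda b^2$, play $p(u_t,q_t)$ with
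$$u_t=-\kappa Bz_{t-1},\qquad q_{t,j}=\frac4{d_jD_{t-1,j}}\quad(j\notin S),$$
and set $z_t=z_{t-1}+\hat g_t$. The credit of this stage after $t$ rounds is $\sqrt{t/\lambda}$. Stop with an *alarm* after round $t$ if any of the following holds:
   - (a) $|u_{t+1}|>\lambda^{-2}$;
   - (b) $D_{t,j}<b^{1/4}$ for some $j\notin S$;
   - (c) $z_{t,i}>\sqrt b+\sqrt{t/\lambda}$ for some $i\in S$.
3. **Fall back.** If no plan was accepted or an alarm occurred, run a fresh Tsallis-INF until its credit reaches $b$.

The only input is $K$. Each plan requires one linear program and one singular value decomposition.

**Theorem 2.** *For every $T\ge2$, Algorithm 1 satisfies the following.*

*(i) In every environment, $\overline R_T\lesssim\sqrt{KT}$.*

*(ii) If $\overline R_T\ge\mathbb E\sum_{t\le T}\langle p_t,\Delta\rangle-C$ for some $C\ge0$ and some $\Delta\in[0,1]^K$ with exactly one zero coordinate, then*
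$$\overline R_T\lesssim\omega\log T+\sqrt{C\omega\log T}.$$

*(iii) In every stochastic environment with a unique von Neumann winner, pure or mixed,*
$$\overline R_T\lesssim\sum_{j:\Delta_j>0}\frac{\log T}{\Delta_j}+\chi^{16}(\log T)^{3/4}+\chi^{100}.$$

Parts (i) and (ii) are proved in Appendix A, and part (iii) in Appendix B.

**Remark 1.** The constants and exponents are large and were chosen to keep the proofs short. The theorem improves the rate in $T$, and we make no claim about practical horizons. Like (1), it concerns pseudo-regret. It does not bound the expected maximum over arms or the sum of per-round duality gaps.

## 6 Improvements Over Existing Results

### 6.1 Condorcet Winners and Corruption

The hypothesis of (ii) is the self-bounding condition of Saha and Gaillard. Since $\sqrt{C\omega\log T}\le\omega\log T+C$, parts (i) and (ii) recover their main theorem up to universal constants. Their Condorcet and corruption corollaries follow from that theorem, so they carry over too.

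### 6.2 Unique von Neumann Winners

Part (iii) applies to Lebesgue-almost every matrix. To see this, let $x$ attain Tucker's margin and have support $S$. Any winner $y$ satisfies $0\ge x^\top Ay=-y^\top Ax\ge0$, so $y$ is supported on $S$ and lies in the kernel of $A_{SS}$. Two distinct winners therefore force a principal submatrix of corank at least two, and such matrices form a null set.

For each fixed matrix with a unique mixed winner, (iii) improves (1) from $\sqrt T$ to $\log T$. If the winner has full support, as in rock-paper-scissors, the regret is even $O((\log T)^{3/4})$. The leading term is optimal in the following sense.

**Proposition 3.** *Let $A^\circ$ be an instance on $S\subsetneq[K]$ with a unique winner of full support. Take $\Delta_j\in(0,\frac18]$ off $S$ and $\Delta_i=0$ on $S$. Extend $A^\circ$ by $A_{kl}=\Delta_l-\Delta_k$ outside $S\times S$. Then $A$ has a unique winner, with gaps $\Delta$. Any algorithm with regret $O(\sqrt T)$ on every fixed matrix has $\liminf_T\overline R_T/\log T\gtrsim\omega$ on $A$.*

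### 6.3 Several Winners

Let $A^\delta$ be the three-arm instance with $A_{12}=\delta$ and $A_{23}=A_{31}=\frac14$. The winners of $A^0$ are the distributions with $x_3=0$ and $x_1\le x_2$.

**Theorem 4.** *Let $1\le r\le T/24$. If an algorithm has $\overline R_T\le r$ on $A^{6r/T}$, then on $A^0$*
$$\overline R_T\ge\frac r2\exp\Big(-\frac{144r^2}T-26r\sqrt{\frac{\log T}T}\Big).$$
*In particular, worst-case regret $o(\sqrt{T\log T})$ forces $\overline R_T\ge T^{1/2-o(1)}$ on the fixed instance $A^0$.*

So no algorithm satisfying Theorem 2(i) has logarithmic regret on all matrices. A slightly larger worst-case allowance suffices.

**Theorem 5.** *Let $\varphi:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded. A variant of Algorithm 1 has, for all $T\ge2$,*

- *$\overline R_T\lesssim\varphi(T)\sqrt{KT\log T}$ in every environment;*
- *$\overline R_T\le C(A,\varphi)\log T$ on every stochastic instance $A$, where $C(A,\varphi)<\infty$.*

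Theorem 5 is proved in Appendix C, and the two lower bounds in Appendix D.

## 7 Discussions

A unique von Neumann winner is enough for logarithmic pseudo-regret at no adversarial cost beyond a constant. Covering all matrices costs essentially a factor $\sqrt{\log T}$ in the worst case.

**Future Works.** Our corruption guarantee still needs a Condorcet winner, and extending it to mixed winners is open. It would also be useful to reduce the powers of $\chi$, and to decide whether Theorem 5 holds with bounded $\varphi$. Finally, our learner coordinates both arms of the duel, whereas the dynamics of Ito et al. are uncoupled. We do not know whether uncoupled players can achieve part (iii).

---

# Supplementary Material

Whenever a scale exists, a large $c_0$ ensures $c_0K\le\lambda\le\Lambda$ and $4L\le\Lambda$. In particular, $\kappa\ge\Lambda^{-11}$. The implicit constants in Lemmas 6–10 do not depend on $c_0$, so a spare power of $\lambda$ absorbs them. We assume $T\ge K$, since otherwise $\overline R_T\le T/2$ gives all the upper bounds.

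We use Freedman's inequality in the following form. If a martingale $Z$ starts at $0$, has increments bounded by $a$, and has predictable variation $\langle Z\rangle$, then
$$\Pr\big(Z_t\ge\sqrt{2v\theta}+a\theta,\ \langle Z\rangle_t\le v\big)\le e^{-\theta}.$$

## A Regret Analysis in Arbitrary Environments

**Proof of Lemma 1.** Let $\psi(p)=2-2\sum_k\sqrt{p_k}$, so that $\psi(e_k)=0$ and $-\psi\le2h$. Put $\beta_s=2\sqrt s$ and
$$F_s=\min_p\Big\{\sum_{s'\le s}\langle\hat\ell_{s'},p\rangle+\beta_s\psi(p)\Big\}.$$
The Bregman divergence of $\psi$ is $\mathcal D(p,p')=\sum_k(\sqrt{p_k}-\sqrt{p'_k})^2/\sqrt{p'_k}$. Optimality of $p_s$ gives
$$F_s\ge F_{s-1}+(\beta_s-\beta_{s-1})\psi(p_s)+\min_p\{\langle\hat\ell_s,p\rangle+\beta_s\mathcal D(p,p_s)\}.$$
Since $F_0=0$ and $F_\tau\le\sum_{s\le\tau}\hat\ell_{s,k}$, we have pathwise
$$\sum_{s\le\tau}\langle\hat\ell_s,p_s-e_k\rangle\le\sum_{s\le\tau}\Big(\frac{4h(p_s)}{\sqrt s}+\max_p\{\langle\hat\ell_s,p_s-p\rangle-\beta_s\mathcal D(p,p_s)\}\Big).$$

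Inside the maximum we may replace $\hat\ell_s$ by $\ell=\hat\ell_s-(\frac12-Y_s)\mathbf 1$. This vector has $\ell_i\ge-1$ and, conditionally, $\mathbb E\ell_i^2\le(1-p_{s,i})/p_{s,i}$. With $a=\sqrt{p_{s,i}}$ and $y=a-\sqrt{p_i}$, coordinate $i$ contributes
$$2a\ell_iy-(\ell_i+\beta_s/a)y^2\le2a^3\ell_i^2/\beta_s,$$
because $\ell_i+\beta_s/a\ge\beta_s/(2a)$. The maximum thus has conditional mean at most $s^{-1/2}\sum_i\sqrt{p_{s,i}}(1-p_{s,i})\le2h(p_s)/\sqrt s$.

Finally, $\langle\hat\ell_s,p_s-e_k\rangle$ has conditional mean $(A_sp_s)_k$. Optional stopping completes the proof. ∎

**The algorithm is well defined.** In a test, $|q|_1\le\lambda^{-12}$ and $|B\hat Aq|\le\lambda^{-10}$. In a steering round no alarm has yet occurred, so $|u_t|\le\lambda^{-2}$ and
$$Q_t:=|q_t|_1\le4K\lambda b^{-1/4}\le\Lambda^{-23}.\tag{3}$$
In both cases $p$ is a fully supported distribution, with
$$|p-x|_1\le\frac1{2\lambda},\qquad p_i\ge\frac{x_i}2\ge\frac1{2\lambda}\quad(i\in S).\tag{4}$$

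**Proof of Theorem 2(i) and (ii).** Exploration lasts at most $3\Lambda^{17}\le\sqrt b$ rounds.

During steering, (2) gives $|\hat g_{t,j}|\le d_jD_{t-1,j}/16$ for $j\notin S$. Hence $D_{t,j}>0$, that is, $z_{t,j}<\sqrt b$. For $i\in S$ we have $|\hat g_{t,i}|\le\lambda/2$. So up to and including the last steering round, every coordinate of $z_t$ is at most $2\sqrt b+\sqrt{t/\lambda}$.

By optional stopping and Lemma 1, each stage cut off at time $T$ satisfies, conditionally on its start,
$$\text{expected regret against any arm}\ \lesssim\ \sqrt b+\mathbb E[\text{credit of the stage}],\tag{5}$$
where exploration has credit zero. A stage earns credit at most $2b$, so (5) is also $\lesssim b$.

Let $W$ be the largest credit earned by a single stage up to time $T$, and let $\mu$ be the last phase begun. A completed phase $m$ contains a stage with credit at least $b_m$. With $b_0=K$, this gives $b_{\mu-1}\le\max\{K,W\}$. Since $\sqrt{b_m}=b_{m-1}$ and $b_m\ge2b_{m-1}$, summing (5) yields
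$$\overline R_T\lesssim K+\mathbb EW.\tag{6}$$
As $h\le\sqrt K$, we have $W\le2\sqrt{KT}$, which proves (i). It also shows that
$$b_\mu\le4T^2.\tag{7}$$

For (ii), let $\Delta_{k^*}=0$ and $\bar n_k=\sum_{t\le T}p_{t,k}$. By Cauchy–Schwarz, a fallback credit is at most $\sum_{k\ne k^*}\sqrt{\bar n_k\log(eT)}$. A steering credit is at most $\sqrt{2\bar n_k}$ for some $k\ne k^*$, by (4) and $|S|\ge2$. Therefore
$$W^2\lesssim\omega\log T\sum_k\Delta_k\bar n_k .$$
By (6), Jensen's inequality and the hypothesis, $\overline R_T\lesssim K+\sqrt{\omega\log T\,(\overline R_T+C)}$. Solving this and using $K\le2\omega$ proves (ii). ∎

## B Regret Analysis in Stochastic Environments

Now $A_t=A$. For a plan, put $M=\Pi A\Pi$.

### B.1 Exploration

We use three definitions.

- A pilot is *accurate* if all entries of $\hat A-A$ are at most $\rho$ in absolute value.
- A test is *accurate* if $|\tilde A_{kl}-A_{kl}|\le\lambda^{-5}/2$ on $S\times S$ and $|((\tilde A-A)x)_j|\le d_j/8$ for $j\notin S$.
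- A valid plan is *faithful* if $\varepsilon:=\max_{k,l\in S}|\hat A_{kl}-A_{kl}|\le2\lambda^{-5}$ and $|(Ax)_j+d_j|\le d_j/2$ for $j\notin S$.

By the triangle inequality, an accurate test accepts only faithful plans, and it accepts every valid plan that comes from an accurate pilot.

**Lemma 6.** *Conditionally on the past, a pilot is inaccurate with probability at most $\exp(-\lambda L^{1/4})$, and a test with probability at most $b^{-3}$.*

*Proof.* For the pilot, Hoeffding's inequality and a union bound give $K^2\exp(-2\lambda L^{1/4})$.

In the test, the summands on $S\times S$ are bounded by $2\lambda^2$. Each such entry therefore fails with probability at most $2\exp(-N\lambda^{-14}/32)\le2b^{-4}$.

By (4), the summands of $(\tilde Ax)_j$ are bounded by $1/q_j$ and have second moment at most $1/(2q_j)$. Bernstein's inequality gives failure probability at most $2\exp(-Nq_jd_j^2/70)\le2b^{-4}$. Finally, $2K^2b^{-4}\le b^{-3}$. ∎

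**Lemma 7.** *Suppose $A$ has no Condorcet winner, $\lambda\ge c_0\chi$, and the pilot is accurate. Then the first three validity conditions hold, and $d_j\ge1/(4\chi)$. If the winner is unique, then also $V=U$.*

*Proof.* We have $A\bar x\le2\rho\mathbf 1$, so some $y\in X^*$ has $|\bar x-y|_1\le2\chi\rho$. A winner attaining Tucker's margin is feasible in the program defining $\bar x$. The optimal value is thus at least $1/\chi-\rho$, and
$$\min_k(y-Ay)_k\ge1/\chi-5\chi\rho\ge1/(2\chi).$$
So for each $k$, either $y_k\ge1/(2\chi)$ and $(Ay)_k=0$, or $y_k=0$ and $(Ay)_k\le-1/(2\chi)$. It follows that $S=\operatorname{supp}y$. Also $|S|\ge2$, since otherwise $y$ would be a Condorcet winner.

Next, $|x-y|_1\le6\chi\rho$, so $|\hat Ax-Ay|_\infty\le4\chi\rho$. This gives $|(\hat Ax)_i|\le\lambda\rho$ on $S$ and $d_j\ge1/(4\chi)\ge1/\lambda$ off $S$.

Suppose $y$ is the only winner, and let $u\in U$. Hoffman's bound at $y+\theta u$, for small $\theta>0$, gives $|u|_1\le\chi\max_{i\in S}(Au)_i$. Since $y^\top Au=0$, we have $(Au)_i=\langle e_i-y,Mu\rangle\le2|Mu|$ for $i\in S$. Hence
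$$|\hat Mu|\ge\big(1/(2\chi)-K\rho\big)|u|\ge|u|/\lambda,$$
and $V=U$. ∎

The next two lemmas do not use the condition $V=U$. They need only
$$\Pi Ax\in MV.\tag{8}$$

**Lemma 8.** *A faithful plan satisfies*
$$\langle v,BMv\rangle\ge|v|^2/2\qquad(v\in V).\tag{9}$$
*In particular, $V=U$ implies (8). Under (8), there is a winner $x^\circ\in x+V$ with support $S$ such that*
$$|x-x^\circ|\le\lambda^{-3},\qquad d_j/4\le-(Ax^\circ)_j\le2d_j\quad(j\notin S).$$
*If the pilot was accurate, then also $|x-x^\circ|\le L^{-1/4}$.*

*Proof.* The map $B\hat M$ is the identity on $V$, and $\|B(M-\hat M)\|\le\lambda K\varepsilon\le\frac12$. This proves (9). So $M$ is injective on $V$, and $V=U$ gives $MV=U$.

Choose $w\in V$ with $Mw=\Pi Ax$, and set $x^\circ=x-w$. By (9),
$$|w|\le2|B\Pi Ax|\le2\lambda\sqrt K(\varepsilon+\lambda\rho).$$
This is at most $\lambda^{-3}$, and at most $L^{-1/4}$ when $\varepsilon\le\rho$. Thus $x^\circ$ is a distribution with support $S$.

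Since $\Pi Ax^\circ=0$, the vector $Ax^\circ$ is constant on $S$. The constant is zero because $\langle x^\circ,Ax^\circ\rangle=0$. The bounds off $S$ follow from faithfulness and $|Aw|_\infty\le1/(4\lambda)\le d_j/4$. ∎

By (4), every distribution played in the test or steering of a faithful plan satisfies
$$(Ap)_j\le-d_j/4\qquad(j\notin S).\tag{10}$$
In those rounds we therefore need only bound the regret against arms of $S$.

### B.2 Steering

Condition on the history at the start of steering. Put $v_t=x+u_t-x^\circ\in V$ and $\eta_t=q_t-Q_tx$. Then
$$p_t=x^\circ+v_t+\eta_t,\qquad v_{t+1}=v_t-\kappa B\hat g_t,\qquad BAp_t=BMv_t+BA\eta_t.\tag{11}$$
Fix any $t_0\le\lambda b^2$, and let $\tau$ be the number of steering rounds played among the first $t_0$.

**Lemma 9.** *Suppose the plan is faithful and satisfies (8). Whatever threshold is used in alarm (c), there is an event of probability $1-O(Kb^{-2})$ on which alarms (a) and (b) never occur and, for every round $t$ played,*
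$$\sum_{s\le t}q_{s,j}\lesssim\frac L{d_j^2},\qquad\sum_{s\le t}|v_s|^2\lesssim\frac L\kappa+\kappa\lambda^4t.\tag{12}$$
*Moreover,*
$$\mathbb E\sum_{t\le\tau}q_{t,j}\lesssim\frac L{d_j^2},\qquad\mathbb E|u_{\tau+1}|\lesssim|x-x^\circ|+\kappa^{1/4}+\Pr(\text{alarm}).\tag{13}$$

*Proof.* **Arms outside $S$.** Fix $j\notin S$ and drop it from the notation. Write $D_t=D_{t-1}(1+y_t)$. By (2) and (10), conditionally on the past,
$$|y_t|\le\tfrac1{32},\qquad\mathbb Ey_t\ge d^2q_t/16,\qquad\mathbb Ey_t^2\le d^2q_t/128.$$
For $|y|\le\frac1{32}$ we have $(1+y)^{-8}\le1-8y+50y^2$. Therefore
$$X_t=(D_0/D_t)^8\exp\Big(\frac{d^2}{10}\sum_{s\le t}q_s\Big),$$
stopped at the end of steering, is a nonnegative supermartingale. So is $D_t+(\lambda b^2-t)/2$, whose initial value is at most $b^3$.

By the maximal inequality, with probability at least $1-2b^{-2}$ we have $X_t<b^2$ and $D_t\le b^5$ throughout. These imply $D_t>b^{1/4}$ and $\sum_sq_s\le380L/d^2$.

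On the complementary event, (3) gives $\sum_sq_s\le b^2$. This proves the first bound in (13).

**Arms in $S$.** In a round that is played, $|v_t|\le2\lambda^{-2}$ and $|B\hat g_t|\le\lambda^2$. By (3), $|BA\eta_t|\le\lambda\sqrt KQ_t\le\kappa$. Expanding the square in (11) and using (9) gives
$$|v_{t+1}|^2\le(1-\kappa)|v_t|^2+2\kappa^2\lambda^4+\kappa\zeta_t,\tag{14}$$
where $\zeta_t=2\langle v_t,B(Ap_t-\hat g_t)\rangle$ is a martingale difference with $|\zeta_t|\le8$. Set $\zeta_t=0$ after steering ends. Iterating (14),
$$|v_{t+1}|^2\le|v_1|^2+2\kappa\lambda^4+Z_t,\qquad Z_t=\kappa\sum_{s\le t}(1-\kappa)^{t-s}\zeta_s.\tag{15}$$

Apply Azuma's inequality at level $b^{-5}$ for each $t\le\lambda b^2$. With probability $1-O(b^{-2})$, for all such $t$,
$$Z_t\lesssim\sqrt{\kappa L}=\lambda^{-5},\qquad\sum_{s\le t}\zeta_s\lesssim\sqrt{tL}\le\kappa t+L/\kappa.$$
Since $|v_1|\le\lambda^{-3}$, (15) gives $|u_{t+1}|\le|v_{t+1}|+|v_1|\lesssim\lambda^{-5/2}$. This rules out alarm (a). Summing (14) and dividing by $\kappa$ gives the second bound in (12).

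Finally, $\mathbb E|Z_{t_0}|\le8\sqrt\kappa$ and $\kappa\lambda^4\le\sqrt\kappa$. So (15) yields
$$\mathbb E\big[|v_{\tau+1}|^2\mathbf 1\{\tau=t_0\}\big]\lesssim|v_1|^2+\sqrt\kappa.$$
If $\tau<t_0$, an alarm has occurred and $|v_{\tau+1}|\le1$. Since $v_1=x-x^\circ$, the second bound in (13) follows. ∎

**Lemma 10.** *For a faithful plan with $V=U$, we have $\Pr(\text{alarm})\lesssim Kb^{-2}$. The rest of the phase, cut off at any fixed time, has expected regret against any arm*
$$\lesssim1+\sum_{j\notin S}\frac L{d_j}+\lambda^{11}L\big(|x-x^\circ|+L^{-1/4}\big).$$

*Proof.* Here $\hat MB=\Pi$, so $\Pi z_t=-\hat Mu_{t+1}/\kappa$. For $i\in S$ we have $e_i-x^\circ\in U$, and $\|\hat M\|\le K/2$. Hence
$$z_{t,i}\le\langle x^\circ,z_t\rangle+K|u_{t+1}|/\kappa.\tag{16}$$
The last term is at most $\Lambda^{12}$.

The increment $\langle x^\circ,\hat g_t\rangle$ has absolute value at most $1$, and its conditional mean is
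$$-\sum_{j\notin S}q_{t,j}(Ax^\circ)_j\le2\sum_{j\notin S}d_jq_{t,j}.\tag{17}$$
By (2), the increment equals $-\langle v_t+\eta_t,\hat g_t\rangle$. Its conditional second moment is therefore $\lesssim\lambda|v_t|^2+Q_t\le\lambda|v_t|^2+\kappa$.

On the event of Lemma 9, the conditional means sum to $O(\Lambda^4)$, and the predictable variation up to $t$ is $\lesssim\lambda L/\kappa+\kappa\lambda^5t$. Apply Freedman's inequality with $\theta=5L$ for each $t$. Outside a further event of probability $b^{-2}$,
$$z_{t,i}\lesssim\Lambda^{12}+\sqrt{\kappa\lambda^5Lt}=\Lambda^{12}+\lambda^{-2}\sqrt{t/\lambda}.$$
Since $\sqrt b=\Lambda^{50}$, alarm (c) does not occur. This proves the first claim, and by (5) the fallback contributes $O(1)$ in expectation.

The expected steering regret against $i\in S$ is $\mathbb Ez_{\tau,i}$. The stated bound follows from (16), (17) and (13). ∎

### B.3 Proof of Theorem 2(iii)

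A pure unique winner is a Condorcet winner, so part (ii) applies with $C=0$. Suppose then that $x^*$ is mixed, and let $\lambda^*=\lceil c_0\chi\rceil$. By (5), the phases with $\Lambda<\lambda^*$ cost $\lesssim\chi^{100}$ in total.

Consider any other phase. Condition on its start, which fixes the remaining horizon, and fix a comparator arm. To define events, imagine that exploration is completed even if the horizon interrupts it. There are three cases, all determined by the exploration history.

**Case 1: some test is inaccurate, or no plan is accepted.** If all tests are accurate and no plan is accepted, Lemma 7 shows that the pilot at scale $\lfloor\Lambda\rfloor$ was inaccurate. This case therefore has probability at most $\Lambda b^{-3}+e^{-\lfloor\Lambda\rfloor}\le2b^{-2}$. By (5), it contributes $O(1)$.

**Case 2: not Case 1, but some pilot is inaccurate.** Let $\lambda'$ be the largest scale of such a pilot. By Lemma 7, a faithful plan is accepted at a scale at most $\lambda^*+\lambda'$. Counting exploration rounds and applying Lemma 10 bounds the cost by $O((\lambda^*+\lambda')^{16}L)$. By Lemma 6, the contribution is
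$$\lesssim\sum_{\lambda'\ge1}(\lambda^*+\lambda')^{16}L\,e^{-\lambda'L^{1/4}}\lesssim\chi^{16}.$$

**Case 3: all pilots and tests are accurate.** Exactly one test is run, at a scale $\lambda\le\lambda^*$, and it accepts. The pilots take $\lesssim\chi^{16}L^{3/4}$ rounds. By uniqueness, Lemma 8 gives $x^\circ=x^*$ and $d_j\ge\Delta_j/2$.

Since $\hat MB=\Pi$, the test distribution satisfies $\Pi\hat Ap=(1-|q|_1)\Pi\hat Ax$. Thus $|\Pi Ap|\le\sqrt K(\lambda\rho+\rho)\le\lambda^2\rho$. For $i\in S$,
$$(Ap)_i=\langle x^*,Ap\rangle+\langle e_i-x^*,\Pi Ap\rangle\le\sum_{j\notin S}\Delta_jq_j+2\lambda^2\rho.$$
Any initial part of the test therefore costs $\lesssim\omega L+\lambda^{11}L^{3/4}$. By Lemmas 8 and 10, the same bound holds for the rest of the phase.

Altogether the phase costs $\lesssim\omega L+\chi^{16}L^{3/4}$. The value of $L$ doubles between phases, and (7) gives $L\le\log(4T^2)$ in every phase begun. Summing proves (iii). ∎

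## C Proof of Theorem 5

Put $f=\lfloor\min\{\varphi(\sqrt b/2),\,1+\log L\}\rfloor$. Change Algorithm 1 in three places.

1. Run up to $\lfloor\Lambda\rfloor$ trials, all at scale $\lambda=c_0K+f$. Run none if $\lambda>\Lambda$.
2. Drop the validity condition $V=U$.
3. Use the threshold $\sqrt b+\sqrt{f\lambda Lt}$ in alarm (c).

**Adversarial regime.** A steering stage of length $t$ adds $\sqrt{f\lambda Lt}$ to (5). By (7), $f\le\varphi(T)$, so these terms sum to $O(\varphi(T)\sqrt{KT\log T})$. Together with (6), this proves the first bound. Since $t\le\lambda b^2$, any single phase costs $\lesssim\Lambda^2b$.

**Stochastic regime.** Fix $A$, and let $O_A$ hide constants depending on $A$ and $\varphi$. Finitely many phases cost $O_A(1)$, so we may take $b$, and hence $f$ and $\lambda$, as large as needed.

*Faithful plans satisfy (8).* There are finitely many sets $S$, so the nonzero singular values of $M$ are bounded below by a constant depending on $A$. Also $\|M-\hat M\|\le\lambda^{-4}$. For large $\lambda$, Weyl's inequality gives $\dim V=\operatorname{rank}M$ and $\|B\|=O_A(1)$. By (9), $MV$ is the range of $M$.

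Next, $\max_{i\in S}|(Ax)_i|\le3\lambda^{-5}$. The minimum of this quantity over distributions on $S$ is attained and depends only on $(A,S)$. For large $\lambda$ it must therefore be zero. If $y$ attains it, then $\Pi Ax=M(x-y)\in MV$.

*Suppose $A$ has a Condorcet winner.* It is the only winner, so by Lemma 8 no faithful plan exists. Steering is then entered with probability at most $b^{-2}$. The extra terms in (5) have total expectation $O_A(1)$, and the proof of Theorem 2(ii) gives $\overline R_T=O_A(\log T)$.

*Suppose $A$ has no Condorcet winner.* We first bound the cost of steering with a faithful plan. Let $\xi_t=z_t-\sum_{s\le t}Ap_s$. By (11),
$$BM\sum_{s\le t}v_s=-\frac{u_{t+1}}\kappa-BA\sum_{s\le t}\eta_s-B\xi_t,\qquad(Ap_s)_i=(Av_s+A\eta_s)_i\quad(i\in S).\tag{18}$$
The vector $B\xi_t$ depends only on coordinates in $S$. By (2), (4) and Freedman's inequality, with probability $1-O(Kb^{-2})$ all these coordinates are $O(\sqrt{\lambda Lt}+\lambda L)$ in absolute value for all $t$. On the event of Lemma 9, (9) and (18) then give
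$$z_{t,i}=O_A\big(\Lambda^{11}+\sqrt{\lambda Lt}\big)\qquad(i\in S).$$
For large $f$ this is below the new threshold. Hence $\Pr(\text{alarm})\lesssim Kb^{-2}$.

Now take expectations in (18) at $t=\tau$, where $\mathbb EB\xi_\tau=0$. By (9) and (13), steering and fallback together cost
$$O_A\Big(1+\sum_{j\notin S}\frac L{d_j^2}+\lambda^{10}L\big(|x-x^\circ|+L^{-1/4}\big)\Big).\tag{19}$$

It remains to account for exploration. If the first pilot and test are accurate, Lemma 7 shows that the plan is accepted with $d_j\ge1/(4\chi)$. Each test round costs $O_A(\lambda\rho+|q|_1)$. Since $\lambda=O_A(\log L)$, the pilot, the test and (19) are all $O_A(L)$.

The first trial is inaccurate with probability at most $2e^{-L^{1/4}}$. Each later trial accepts with conditional probability at least $\frac12$. The length of a trial and the bound (19) are polynomial in $L$, so these costs contribute $O_A(1)$ in expectation.

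Finally, the probability of accepting an unfaithful plan or no plan is at most $\Lambda b^{-3}+2^{-\lfloor\Lambda\rfloor}\le2b^{-2}$. The cost is then $O(\Lambda^2b)$, which contributes $O(1)$.

Each phase thus costs $O_A(L)$. Summing with (7) completes the proof. ∎

## D Lower Bounds

Let $n_k=\frac12\sum_{t\le T}(\mathbf 1\{I_t=k\}+\mathbf 1\{J_t=k\})$. Then $\sum_kn_k=T$ and $\overline R_T=\max_k(A\,\mathbb En)_k$.

**Proof of Proposition 3.** This is the usual change of measure, as in Komiyama et al. (2015) and Ito et al. (2025). Extend the winner of $A^\circ$ by zeros to a vector $x^*$. Then $Ax^*=-\Delta$. Any winner $y$ has $\langle\Delta,y\rangle=\langle x^*,Ay\rangle\le0$, so it is supported on $S$ and equals $x^*$. Also $\overline R_T\ge\sum_j\Delta_j\mathbb En_j$.

Fix $j\notin S$. Form $A'$ by adding $2\Delta_j$ to row $j$ and subtracting it from column $j$. Then $A'_{jl}\ge\Delta_j$ for all $l\ne j$. By the regret assumption and Markov's inequality,
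$$\Pr\nolimits_A(n_j>T/2)+\Pr\nolimits_{A'}(n_j\le T/2)=O(T^{-1/2}).$$
The modified entries lie in $[-\frac14,\frac14]$, so the relative entropy between the two histories is $\lesssim\Delta_j^2\,\mathbb E_An_j$. The Bretagnolle–Huber inequality gives $\liminf_T\Delta_j^2\,\mathbb E_An_j/\log T\gtrsim1$. Summing over $j$ proves the claim. ∎

**Proof of Theorem 4.** Let $\delta=6r/T\le\frac14$. On $A^\delta$, the regret bounds against arms 1 and 3 read
$$\delta\,\mathbb E_\delta n_2-\tfrac14\mathbb E_\delta n_3\le r,\qquad\mathbb E_\delta n_1-\mathbb E_\delta n_2\le4r.$$
The second gives $2\mathbb E_\delta n_2\ge T-\mathbb E_\delta n_3-4r$. Substituting into the first yields $\frac38\mathbb E_\delta n_3\ge\frac{\delta T}2-\frac{3r}2$, and so $\mathbb E_\delta n_3\ge4r$.

Let $\ell$ be the log-likelihood ratio of the history under $A^\delta$ against $A^0$. Under $A^\delta$, each increment of $\ell$ has conditional mean at most $4\delta^2$. It lies in an interval of length $\log\frac{1+2\delta}{1-2\delta}\le6\delta$. By the Azuma–Hoeffding inequality,
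$$\Pr\nolimits_\delta(\ell>\theta)\le1/T\qquad\text{for }\theta=4\delta^2T+\delta\sqrt{18T\log T}.$$
Since $n_3\le T$, we obtain $4r\le\mathbb E_\delta n_3\le e^\theta\,\mathbb E_0n_3+1$.

On $A^0$, the regret against arm 2 is $\frac14\mathbb E_0n_3\ge\frac r2e^{-\theta}$. Substituting $\delta=6r/T$ proves the displayed bound.

For the last claim, let $r$ be the larger of $\sqrt T$ and the worst-case regret at time $T$. If $r=o(\sqrt{T\log T})$, then $\theta=o(\log T)$, and the bound is at least $T^{1/2-o(1)}$. ∎
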